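\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newcommand{\nat}{\mathbb N}
\newcommand{\real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\val}{\mathit{val}}
\newcommand{\X}{\mathcal X}
\newcommand{\para}[1]{\smallskip\noindent{\em #1.}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{{\bf Graph Planning with Uncertain Horizon and Stopping Rewards:\\
Stationary Plans Suffice Exactly under Entropy Constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner chooses an infinite path in a weighted graph, and an adversary picks the distribution of the stopping time $\tau$ from a set $K$. Chatterjee and Doyen proved that stationary plans are optimal when $K$ prescribes only the mean of $\tau$, although they are not optimal for a fixed horizon.

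We determine all sets with this property, for graphs in which the reward of an edge may depend on whether the process stops on it. Let $K$ be a closed convex set of distributions with finite mean. Stationary plans are optimal in all such graphs if and only if $K$ is defined by generalized entropy constraints $\sum_t \Pr(\tau\geq t)\,g(h_t)\geq 0$, where $h_t$ is the hazard rate and each $g$ is continuous and concave. In two-player games only interval bounds on the hazard rate remain, and in Markov decision processes only discounting remains.

With one weight per edge, entropy constraints are sufficient but not necessary. The main step of our proof holds in both models, for criteria whose implied hazard rates are bounded away from $0$ and $1$: stationary plans are always optimal if and only if the criterion is a pointwise maximum of criteria that satisfy a Bellman recursion.
\end{abstract}

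\section{Introduction}

\para{Planning with uncertain horizon}
A plan is an infinite path in a weighted graph, and it collects rewards until it is stopped. Often the planner knows only that the distribution of the stopping time belongs to some set $K$, the \emph{ambiguity set}. The value of a plan is then its worst expected reward over $K$. The simplest plans are the \emph{stationary} ones, which leave each vertex by a fixed edge.

\para{Known cases}
If $K$ is a single geometric distribution, the value is a discounted sum and stationary plans are optimal~\cite{Sha53,Put94}. The same holds if the stopping probability of each step is chosen freely in an interval, by robust dynamic programming~\cite{Iye05}. For a fixed horizon, optimal plans need memory. Chatterjee and Doyen~\cite{CD19} discovered that stationary plans are optimal again if $K$ consists of all distributions with a given mean. They later studied this adversary in Markov chains and Markov decision processes (MDPs), and found that MDPs require infinite memory~\cite{CD21}. Su, Grand-Cl\'ement and Petrik~\cite{SGP24} obtained stationary optimal policies for the entropic value-at-risk in transient MDPs. Their result covers the case where $K$ is a relative-entropy ball around a geometric distribution.

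These results raise the question that we study: \emph{what kind of knowledge about the horizon makes memory useless?}

\para{Earlier characterizations}
For a single convergent series of time weights, only discounting gives memoryless optimal strategies to both players of a game~\cite{CDS11}. General characterizations of memoryless payoffs are due to Gimbert and Zielonka~\cite{GZ05}, Kozachinskiy~\cite{Koz21} and Ohlmann~\cite{Ohl23}. For robust MDPs, the uncertainty sets that allow dynamic programming or uniformly optimal stationary policies are characterized in~\cite{GSW24,Uni26}. In economics, recursive criteria go back to Koopmans~\cite{Koo60}, and worst cases over discount rates appear in~\cite{Geo96,CE18}.

Those characterizations concern two-player games, or strategies that are optimal from all vertices at once. The expected-horizon criterion belongs to neither class: its optimal stationary plan depends on the initial vertex (Example~\ref{ex:start}), and it needs memory in games (Theorem~\ref{thm:games}). To our knowledge, no classification of ambiguity sets that includes it was known.

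\para{Results}
We give each edge two weights, one earned if the process stops on the edge and one earned if it continues. Graphs where the two agree are called \emph{plain}; they are the graphs of~\cite{CD19}. Ambiguity sets consist of distributions with finite mean and are, without loss of generality, closed and convex.
\begin{itemize}
\item Stationary plans are optimal in all graphs if and only if $K$ is defined by constraints
\[
\sum_{t\geq 0}\Pr(\tau\geq t)\cdot g\big(\Pr(\tau=t\mid\tau\geq t)\big)\geq 0
\]
with $g$ continuous and concave (Theorem~\ref{thm:entropy}). We call such sets \emph{entropic}. The expected horizon is the case of affine~$g$. Lower bounds on Shannon entropy are also of this form, and any number of constraints can be combined.

\item Consider any criterion, concave or not, whose implied hazard rates are bounded away from $0$ and $1$. It admits optimal stationary plans if and only if it is a pointwise maximum of Bellman criteria (Theorem~\ref{thm:envelope}). This holds for general graphs and for plain graphs. The sufficiency of such a maximum underlies~\cite{CD19,SGP24}; the new part is its necessity.

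\item On plain graphs, entropy constraints are sufficient but not necessary (Proposition~\ref{prop:plain}). So the second weight cannot be dropped from the first result. Even on plain graphs, fixing a positive mean and bounding one higher moment makes memory necessary (Proposition~\ref{prop:moments}).

\item We also classify the ambiguity sets for two-player games and for MDPs, again with two weights per edge or action (Theorem~\ref{thm:games}).
\end{itemize}
Table~\ref{tab:results} compares the three classifications.

\begin{table}[t]
\centering
\begin{tabular}{l|l|c}
 & stationary plans suffice exactly for & includes fixed mean $T>0$\\
\hline
Graphs & entropic sets & yes\\
Two-player games & an interval of hazard rates & no\\
MDPs & one geometric distribution & no
\end{tabular}
\caption{Classification of closed convex ambiguity sets, with stopping rewards.\label{tab:results}}
\end{table}

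\section{Preliminaries}

\para{Weighted graphs and plans}
A \emph{graph} is a finite directed graph in which every vertex has an outgoing edge; parallel edges are allowed. Each edge carries a \emph{letter} $(x,y)\in\real^2$. The \emph{stop weight} $x$ is earned if the process stops on the edge, and the \emph{go weight} $y$ is earned if it continues. A letter $(y,y)$ is \emph{plain} and is written $y$. A graph is plain if all its letters are. A \emph{plan} is an infinite path from a given initial vertex. It is \emph{stationary} if it never leaves a vertex by two different edges.

\para{Words and utilities}
A \emph{word} is a bounded infinite sequence $b=\ell_0\ell_1\dots$ of letters $\ell_t=(x_t,y_t)$. We evaluate a path through its word. The \emph{utility} at time $t$ is
\[
u_t(b)=y_0+\dots+y_{t-1}+x_t .
\]
We write $b_{<n}$ for the first $n$ letters of $b$ and $b_{\geq n}$ for the rest. For $v\in\real$, the word $b+v$ is obtained by adding $v$ to both weights of the first letter, which adds $v$ to all utilities. The symbols $a,c$ denote finite words, and $c$ is always nonempty.

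\para{Distributions, hazards and flows}
Let $\Delta$ be the set of probability distributions $\delta$ on $\nat$ with finite mean $\E_\delta$. The \emph{survival probabilities} of $\delta$ are $s_t=\sum_{k\geq t}\delta(k)$, so $\sum_t s_t=1+\E_\delta$. The \emph{hazard} $h_t=\delta(t)/s_t$ is defined when $s_t>0$. The \emph{flow} at time $t$ is the pair
\[
F_t(\delta)=(\delta(t),s_{t+1})=s_t\cdot(h_t,1-h_t).
\]
A summable sequence of nonnegative pairs is the sequence of flows of a distribution if and only if the coordinates of $F_0$ add up to $1$, and those of each $F_{t+1}$ add up to the second coordinate of $F_t$. The expected utility of a word is
\begin{equation}\label{eq:expected}
\E_\delta(b)=\sum_t\delta(t)\,u_t(b)=\sum_t F_t(\delta)\cdot\ell_t .
\end{equation}
For $q\in(0,1]$, the geometric distribution $\gamma_q$ has all hazards equal to $q$. For a closed interval $J\subseteq[0,1]$, the set $\Delta_J$ consists of the members of $\Delta$ whose hazards all lie in $J$. We write $\Delta_\alpha$ for $\Delta_{[\alpha,1-\alpha]}$, where $0<\alpha\leq\frac12$.

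We use the distance $\sum_t|s_t-s'_t|$ on $\Delta$. Then $\Delta$ is complete, $\Delta_\alpha$ is compact and convex, and $\E_\delta(b)$ is continuous in $\delta$. By Scheff\'e's lemma, a sequence converges to $\delta$ if and only if each survival probability and the mean converge to those of $\delta$.

\para{Ambiguity sets and criteria}
An \emph{ambiguity set} is a nonempty closed convex set $K\subseteq\Delta$. The \emph{value} of a word is
\[
\val_K(b)=\inf_{\delta\in K}\E_\delta(b).
\]
Any nonempty subset of $\Delta$ gives the same values as its closed convex hull.

A \emph{criterion} over a set $\Sigma$ of letters maps the words over $\Sigma$ to $\real\cup\{-\infty\}$. It is \emph{stationary} if, in every graph with letters in $\Sigma$ and from every initial vertex, some stationary plan maximizes it. We call $K$ \emph{stationary} if $\val_K$ is stationary over all letters, and \emph{stationary on plain graphs} if $\val_K$ is stationary over the plain letters.

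\begin{lemma}[Separation]\label{lem:separation}
Let $K$ be an ambiguity set and $\delta\in\Delta\setminus K$. There is an eventually constant plain word $r$ with $\E_\delta(r)<\val_K(r)$.
\end{lemma}

\begin{proof}
Map each distribution to $(s_0,\dots,s_N,\sum_t s_t)\in\real^{N+2}$. If the image of $\delta$ were in the closure of the image of $K$ for all $N$, then $\delta\in K$ by Scheff\'e's lemma. So for some $N$ a linear form strictly separates them. This form is $\sum_t s_ty_t$ with $y_t$ eventually constant, and we take $r=y_0y_1\dots$.
\end{proof}

\para{Generalized entropies}
For a continuous concave function $g\colon[0,1]\to\real$, define $\hat g\big(s\cdot(h,1-h)\big)=s\cdot g(h)$ for $s\geq0$, and let
\[
H_g(\delta)=\sum_t\hat g(F_t(\delta))=\sum_{t:\,s_t>0}s_t\,g(h_t).
\]
The function $\hat g$ is continuous, positively homogeneous and superadditive on nonnegative pairs. Moreover $|\hat g(F_t)|\leq s_t\max|g|$. Hence $H_g$ is concave and continuous on $\Delta$. A set is \emph{entropic} if it equals
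\[
\{\delta\in\Delta\mid H_g(\delta)\geq0\text{ for all }g\in\mathcal C\}
\]
for some family $\mathcal C$ of continuous concave functions.

\section{Uncertain Horizon: Graphs}

Our main result identifies the ambiguity sets for which memory is useless.

\begin{theorem}\label{thm:entropy}
An ambiguity set is stationary (on graphs with stop and go weights) if and only if it is entropic. The defining functions can then be chosen piecewise linear.
\end{theorem}

\begin{example}
The following constraints are entropic. This follows from $\sum_t s_th_t=1$, from $\sum_ts_t=1+\E_\delta$, and from the chain rule for entropy. In the last two rows $0<q<1$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|l}
\text{constraint on }\delta & \text{functions }g(h)\\ \hline
\E_\delta\geq T,\quad \E_\delta\leq T & 1-(T+1)h,\quad (T+1)h-1\\
\text{all hazards in }[h_-,h_+] & \min(0,\;h-h_-,\;h_+-h)\\
\text{Shannon entropy}\geq\eta & -h\log h-(1-h)\log(1-h)-\eta h\\
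\text{relative entropy to }\gamma_q\leq\eta & \eta h-h\log\frac hq-(1-h)\log\frac{1-h}{1-q}\\
\sum_ts_t|h_t-q|\leq\eta & \eta h-|h-q|
\end{array}
\]
Every satisfiable conjunction of these constraints admits optimal stationary plans. The first row gives the stationarity theorem of~\cite{CD19}.
\end{example}

The proof rests on a second theorem, about criteria that need not come from an ambiguity set. A real-valued criterion $B$ is a \emph{Bellman criterion} if it is continuous in the product topology on the words over each finite set of letters, and
\[
B(b)\leq B(b')\ \Longrightarrow\ B(\ell b)\leq B(\ell b')\qquad\text{for all letters }\ell\text{ and words }b,b'.
\]
Thus $B(\ell b)$ is a nondecreasing function of $B(b)$, as in~\cite{Koo60,Koz21}.

\begin{example}\label{ex:start}
The expected-horizon criterion is not a Bellman criterion. For mean $1$, the plain word $y_0y_1\dots$ has value $y_0+\inf_{t\geq1}(y_1+\dots+y_t)/t$. Let a vertex offer the choice between $0^\omega$ and $(-1)2^\omega$. From that vertex the two values are $0$ and $1$. After one more initial edge of weight $0$, they are $0$ and $-1$.
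\end{example}

A real-valued criterion $\Psi$ is \emph{$\alpha$-regular} if for all words $b,b'$ there is $\delta\in\Delta_\alpha$ with
\begin{equation}\label{eq:regular}
\Psi(b)-\Psi(b')=\E_\delta(b)-\E_\delta(b').
\end{equation}
As $\delta$ ranges over $\Delta_\alpha$, the right-hand side ranges over a compact interval. Regularity is therefore preserved by finite-valued infima and suprema, convex combinations, addition of constants and pointwise limits. In particular, $\val_K$ is $\alpha$-regular if $K\subseteq\Delta_\alpha$.

\begin{theorem}\label{thm:envelope}
Let $\Sigma$ be the set of plain letters or the set of all letters, and let $0<\alpha\leq\frac12$. An $\alpha$-regular criterion over $\Sigma$ is stationary if and only if it is the pointwise maximum of a family of Bellman criteria over $\Sigma$.
\end{theorem}

\begin{remark}
Whether $K$ is stationary does not change if weights are restricted to integers. The value of a plan is monotone, upper semicontinuous and positively homogeneous in the weights. So a plan that beats all stationary plans still does so after the weights are slightly raised to rational numbers and then scaled.
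\end{remark}

\subsection{Theorem~\ref{thm:envelope}: Bellman Envelopes}

Fix $\Sigma$ and $\alpha$; all words in this subsection are over $\Sigma$. After a finite prefix, a criterion induces a \emph{residual} criterion on the rest of the word. The proof has three steps.
\begin{itemize}
\item Suitable limits of residuals of a stationary criterion lie below it (Lemma~\ref{lem:late}).
\item Taking normalized residuals defines a dynamical system on a compact space of criteria. By the first step, its minimal sets are fixed points (Lemma~\ref{lem:fixed}).
\item The residuals of a fixed point form a one-parameter family (Lemma~\ref{lem:rigid}), and this gives the Bellman recursion.
\end{itemize}
Minimal sets are a standard tool of topological dynamics~\cite{Fur81}.

\subsubsection{Residual criteria}

Let $d(b,b')=\sum_t(1-\alpha)^t\,|u_t(b)-u_t(b')|$. By~\eqref{eq:regular}, a regular criterion satisfies
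\[
|\Psi(b)-\Psi(b')|\leq d(b,b')\qquad\text{and}\qquad\Psi(b+v)=\Psi(b)+v .
\]
If words $b_n$ have uniformly bounded letters and agree with $b$ on longer and longer prefixes, then $d(b_n,b)\to0$.

For a finite word $a$, the function $v\mapsto\Psi(a(b-v))$ has all its difference quotients in $[-1,-\alpha^{|a|}]$. We denote its unique zero by $\Psi^a(b)$ and call $\Psi^a$ a \emph{residual} of $\Psi$. For empty $a$ we have $\Psi^a=\Psi$. Criteria carry the topology of pointwise convergence.

\begin{lemma}[Residuals]\label{lem:residual}
Let $\Psi$ be $\alpha$-regular.
\begin{enumerate}
\item $\Psi^a(b)$ has the same sign as $\Psi(ab)$, and $(\Psi^a)^{a'}=\Psi^{aa'}$.
\item $\Psi^a$ is $\alpha$-regular and depends continuously on $\Psi$.
\item If $c'$ is obtained from $c$ by lowering both weights of the last letter by $\varepsilon\geq0$, then $\Psi^c-\varepsilon/\alpha\leq\Psi^{c'}\leq\Psi^c-\varepsilon$.
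\end{enumerate}
\end{lemma}

\begin{proof}
The signs agree because $v\mapsto\Psi(a(b-v))$ is strictly decreasing. Hence $\Psi^a(a'(b-v))$ and $\Psi(aa'(b-v))$ vanish for the same $v$, which proves item~1.

For item~2, let $v=\Psi^a(b)$ and $v'=\Psi^a(b')$. Applying~\eqref{eq:regular} to $a(b-v)$ and $a(b'-v')$ gives
\[
0=s_{|a|}\cdot\big(\E_{\delta'}(b)-\E_{\delta'}(b')-v+v'\big),
\]
where $\delta'\in\Delta_\alpha$ is obtained from $\delta$ by deleting the first $|a|$ hazards. So $\Psi^a$ is regular. The conditions $\Psi^a(b)>v$ and $\Psi^a(b)<v$ are strict inequalities on $\Psi(a(b-v))$, so they are open in $\Psi$.

By items~1 and~2, it suffices to prove item~3 when $c$ is one letter. Let $v=\Psi^c(b)$ and $v'=\Psi^{c'}(b)$. Applying~\eqref{eq:regular} to $c(b-v)$ and $c'(b-v')$ gives $0=\varepsilon+s_1(v'-v)$ with $\alpha\leq s_1\leq1$.
\end{proof}

\para{The exchange property}
Let $\X$ be the set of $\alpha$-regular criteria such that, for all $a,c,b$,
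\begin{equation}\label{eq:exchange}
\Psi(acb)>0\ \text{ and }\ \Psi(ac^\omega)<0\quad\Longrightarrow\quad\Psi(ab)\geq0 .
\end{equation}
This is a threshold form of the principle, used in~\cite{CD19}, that a cycle can be either repeated or removed. A violation of~\eqref{eq:exchange} consists of three strict inequalities, so $\X$ is closed. By Lemma~\ref{lem:residual}, it contains the residuals of its members.

\begin{lemma}\label{lem:exchange}
Every stationary $\alpha$-regular criterion belongs to $\X$. If $\Psi\in\X$ and $\Psi(c^\omega)<0$, then $\Psi^c\leq\Psi$.
\end{lemma}

\begin{proof}
For an eventually constant word $b$, let $G(a,c,b)$ be the following graph. A path labelled $a$ leads from the initial vertex to a vertex with two outgoing edges. One starts a cycle labelled $c$. The other starts a path labelled $b$ that ends in a self-loop. All other vertices are distinct. The stationary plans are $ac^\omega$ and $ab$, and $acb$ is a plan. So a stationary criterion satisfies~\eqref{eq:exchange} for such $b$. A violation for a general $b$ would persist for $b_{<n}0^\omega$ with $n$ large.

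For the second claim, let $v<\Psi^c(b)$. Then $\Psi(c(b-v))>0$, so~\eqref{eq:exchange} with empty $a$ gives $\Psi(b-v)\geq0$, that is, $\Psi(b)\geq v$.
\end{proof}

\begin{lemma}[Late residuals are smaller]\label{lem:late}
Let $\Psi\in\X$ and let $b$ be a word. Let $c_n$ be finite words with uniformly bounded letters, such that $c_n$ begins with $b_{<n}$. If a subsequence of $\Psi^{c_n}$ converges to $\Psi'$ and $\Psi'(b)=0$, then $\Psi'\leq\Psi$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. Let $c'_n$ be $c_n$ with both weights of its last letter lowered by $\varepsilon$, and let $b_n=(c'_n)^\omega$. Then $d(b_n,b)\to0$. By Lemma~\ref{lem:residual}, for large $n$ in the subsequence,
\[
\Psi^{c'_n}(b_n)\leq\Psi^{c_n}(b)+d(b_n,b)-\varepsilon<0 .
\]
Since $c'_nb_n=b_n$, this says that $\Psi(b_n)<0$. Lemmas~\ref{lem:residual} and~\ref{lem:exchange} now give $\Psi^{c_n}-\varepsilon/\alpha\leq\Psi^{c'_n}\leq\Psi$. Let $n\to\infty$ and then $\varepsilon\to0$.
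\end{proof}

\subsubsection{Minimal sets are fixed points}

Fix a word $r$, and let $\X_r=\{\Psi\in\X\mid\Psi(r)=0\}$. This is a closed set of $1$-Lipschitz functions on a separable pseudometric space, all vanishing at $r$. It is therefore compact and metrizable. For a finite word $a$, define
\[
R_a\Psi=\Psi^{ay},\qquad\text{where $y$ is the plain letter }-\Psi^a(0r).
\]
We call $y$ the \emph{reset letter} of $\Psi$ after $a$. Since $\Psi^a(yr)=y+\Psi^a(0r)=0$, the map $R_a$ sends $\X_r$ into itself. By Lemma~\ref{lem:residual} (items~2 and~3), both $y$ and $R_a\Psi$ are continuous in $\Psi$.

We need one bound on reset letters. If $\Psi(ab)=0$, then $\Psi^{ab_{<n}}(b_{\geq n})=0$. Hence
\begin{equation}\label{eq:reset}
\text{the reset letter $y_n$ of $\Psi$ after $ab_{<n}$ satisfies }|y_n|\leq d(0r,b_{\geq n}),
\end{equation}
and the right-hand side is bounded in $n$.

\begin{lemma}[Fixed point]\label{lem:fixed}
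For every $\Psi\in\X_r$ there is $\Phi\in\X_r$ such that $\Phi\leq\Psi$ and $R_a\Phi=\Phi$ for all finite words $a$.
\end{lemma}

\begin{proof}
Call a subset of $\X_r$ \emph{invariant} if it is nonempty, closed, and mapped into itself by every $R_a$. The smallest invariant set $O(\Psi)$ containing $\Psi$ is the closure of the set of all $R\Psi$, where $R$ is a finite, possibly empty, composition of maps $R_a$.

We claim that for every $\Psi\in\X_r$, the set $O(\Psi)$ has an invariant subset whose members are all at most $\Psi$. Let $\Psi_\infty\in O(\Psi)$ be the limit of a subsequence of $R_{r_{<n}}\Psi$. Take a composition $R=R_{a_k}\cdots R_{a_1}$. By continuity, $R\Psi_\infty$ is the limit, along that subsequence, of
\[
R\,R_{r_{<n}}\Psi=\Psi^{c_n},\qquad c_n=r_{<n}\,y_n\,a_1\,y_{n,1}\cdots a_k\,y_{n,k},
\]
where $y_n$ and the $y_{n,j}$ are the successive reset letters. The letters $y_n$ are bounded by~\eqref{eq:reset}. For each $j$, the letters $y_{n,j}$ are values of one continuous function on the compact space $\X_r$, so they are bounded too. Lemma~\ref{lem:late} with $b=r$ gives $R\Psi_\infty\leq\Psi$. Thus all members of $O(\Psi_\infty)$ are at most $\Psi$, which proves the claim.

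By compactness and Zorn's lemma, $O(\Psi_\infty)$ contains a minimal invariant set $\mathcal M$. Apply the claim to any $\Phi\in\mathcal M$. By minimality, the invariant subset it provides is $\mathcal M$. So every member of $\mathcal M$ is at most every other member, and $\mathcal M$ is a single point.
\end{proof}

\subsubsection{Fixed points satisfy a Bellman recursion}

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\Phi\in\X_r$ be fixed by all maps $R_a$. Two residuals of $\Phi$ that vanish on a common word are equal.
\end{lemma}

\begin{proof}
Suppose $\Phi^a(b)=\Phi^{a'}(b)=0$. Let $y_n$ be the reset letter of $\Phi$ after $ab_{<n}$, and let $c_n=b_{<n}\,y_n\,a'$. These words have uniformly bounded letters by~\eqref{eq:reset}, and
\[
(\Phi^a)^{c_n}=(R_{ab_{<n}}\Phi)^{a'}=\Phi^{a'} .
\]
Lemma~\ref{lem:late}, applied to $\Phi^a$, gives $\Phi^{a'}\leq\Phi^a$. The reverse inequality follows by symmetry.
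\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:envelope}]
A Bellman criterion $B$ is stationary, by the usual argument. By compactness there is an optimal path $\rho_v$ from each vertex $v$. Consider the rule that leaves $v$ by the first edge of $\rho_v$. Follow this rule for $n$ steps, reach a vertex $v'$, and continue with $\rho_{v'}$. By induction on $n$ the resulting plan is optimal, and by continuity so is the stationary limit.

Now let $\Psi$ be a maximum of Bellman criteria. For any plan $\rho$ there are a member $B$ of the family and a stationary plan $\sigma$ with $\Psi(\rho)=B(\rho)\leq B(\sigma)\leq\Psi(\sigma)$. As there are finitely many stationary plans, $\Psi$ is stationary.

Conversely, let $\Psi$ be stationary and $\alpha$-regular, and fix a word $r$. We construct a Bellman criterion below $\Psi$ that agrees with $\Psi$ at $r$. By Lemmas~\ref{lem:exchange} and~\ref{lem:fixed} there is a fixed point $\Phi\in\X_r$ with $\Phi\leq\Psi-\Psi(r)$. Let $B(b)=\Phi(0b)$. Then $B$ is continuous, and $\Phi(yb)=y+B(b)$ for every plain letter $y$.

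Suppose that $B(b)=B(b')$, and let $\ell$ be a letter. Put $y=-B(\ell b)$ and $y'=-B(b)$. The residuals $\Phi^{y\ell}$ and $\Phi^{y'}$ both vanish on $b$, so they are equal by Lemma~\ref{lem:rigid}. The second vanishes on $b'$, hence so does the first, and $B(\ell b')=B(\ell b)$. If only $B(b)\leq B(b')$, then by regularity $B(b+v)=B(b')$ for some $v\geq0$, and
\[
B(\ell b)\leq B(\ell(b+v))=B(\ell b').
\]
So $B$ is a Bellman criterion.

Finally, let $y=-B(r)$. The residuals $\Phi^y$ and $\Phi$ vanish on $r$, so they are equal. Thus $\Phi\big(y(b-\Phi(b))\big)=0$ for every $b$. By~\eqref{eq:regular}, the number $\beta(b)=B(b)-B(r)=\Phi(yb)$ equals $s_1\Phi(b)$ for some $s_1\in[\alpha,1]$. Therefore
\[
B_r(b):=\Psi(r)+\min\big(\beta(b),\,\beta(b)/\alpha\big)\ \leq\ \Psi(r)+\Phi(b)\ \leq\ \Psi(b),
\]
with equality at $b=r$. As a continuous strictly increasing function of $B$, the criterion $B_r$ is a Bellman criterion, and $\Psi=\max_rB_r$.
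\end{proof}

\subsection{Theorem~\ref{thm:entropy}: Entropy Constraints}

We define an operation on distributions, called splicing. We then show that being stationary and being entropic are both equivalent to being closed under splicing.

\subsubsection{Splicing distributions}

Given an adversary's answers to $ac^\omega$ and to $ab$, splicing builds an answer to $acb$. Let $\delta^1,\delta^2\in\Delta$ have survival probabilities $s^1,s^2$. Let $i\geq0$ and $p\geq1$, and assume $s^2_i>0$. Put
\[
A=\sum_{k\geq1}s^1_{i+kp},\qquad\theta=\frac{s^2_i}{A+s^2_i}\in(0,1],\qquad\text{so that}\quad\theta A=(1-\theta)s^2_i .
\]
The \emph{$(i,p)$-splice} of $\delta^1$ and $\delta^2$ is the distribution $\delta$ with flows
\[
F_t(\delta)=\begin{cases}
\theta F_t(\delta^1)+(1-\theta)F_t(\delta^2)&\text{if }t<i,\\
\theta\sum_{k\geq0}F_{t+kp}(\delta^1)&\text{if }i\leq t<i+p,\\
(1-\theta)F_{t-p}(\delta^2)&\text{if }t\geq i+p .
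\end{cases}
\]
The flow conditions need checking only at times $i$ and $i+p$. There they read $\theta(s^1_i+A)=\theta s^1_i+(1-\theta)s^2_i$ and $(1-\theta)s^2_i=\theta A$, and both hold by the choice of $\theta$.

For $|a|=i$ and $|c|=p$, Equation~\eqref{eq:expected} gives
\begin{equation}\label{eq:splice}
\E_\delta(acb)=\theta\,\E_{\delta^1}(ac^\omega)+(1-\theta)\,\E_{\delta^2}(ab).
\end{equation}
Taking all letters equal to $1$ shows that $\E_\delta=\theta\E_{\delta^1}+(1-\theta)\E_{\delta^2}$.

\begin{lemma}\label{lem:entropic-splice}
Entropic sets are closed under splicing.
\end{lemma}

\begin{proof}
As $\hat g$ is continuous, homogeneous and superadditive, $H_g(\delta)\geq\theta H_g(\delta^1)+(1-\theta)H_g(\delta^2)$.
\end{proof}

\begin{lemma}\label{lem:stationary-splice}
A stationary ambiguity set is closed under splicing. An ambiguity set that is stationary on plain graphs is closed under splices with $i=0$.
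\end{lemma}

\begin{proof}
Suppose that the $(i,p)$-splice $\delta$ of $\delta^1,\delta^2\in K$ is not in $K$. Lemma~\ref{lem:separation} gives an eventually constant plain word $acb$, with $|a|=i$ and $|c|=p$, such that $\E_\delta(acb)<\val_K(acb)$.

Add a constant $\kappa$ to the go weight of the last letter of $c$, and replace $b$ by $b-\kappa$. The utilities of $acb$ do not change. The number $\E_{\delta^1}(ac^\omega)$ increases by $\kappa A$, and $\E_{\delta^2}(ab)$ decreases by $\kappa s^2_i$. Choose $\kappa$ so that these two numbers become equal. By~\eqref{eq:splice}, both then equal $\E_\delta(acb)$. Hence $acb$ has a larger value than both stationary plans of $G(a,c,b)$.

If $i=0$, we can instead add $\kappa$ to both weights of the first letter of $c$. This adds $\kappa$ to both $\E_\delta(cb)$ and $\val_K(cb)$. It adds $(1+A)\kappa$ to $\E_{\delta^1}(c^\omega)$ and leaves $b$ unchanged. We conclude in the same way, and now the graph is plain.
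\end{proof}

\subsubsection{Bounded hazards are sufficient}

Let $K$ be an ambiguity set closed under splicing, and let $K_\alpha=K\cap\Delta_\alpha$. The set $K_\alpha$ is compact and convex. It is closed under splicing because $\Delta_\alpha$ is entropic.

The set $\{\gamma_1\}$ is entropic, with $g(h)=h-1$. It is also stationary, since only the first edge matters. In the next three lemmas we exclude this set.

\begin{lemma}[Density]\label{lem:density}
If $K$ is closed under splicing, then $\gamma_q\in K$ for some $q\in(0,1)$, and $\bigcup_\alpha K_\alpha$ is dense in $K$.
\end{lemma}

\begin{proof}
Fix $\delta\in K$ and $p\geq1$, and map each $\delta'\in K$ to the $(0,p)$-splice of $\delta$ and $\delta'$. Here $\theta=1/(1+A)$ does not depend on $\delta'$, so the map is a contraction with factor $1-\theta$. Its fixed point $\delta^{(p)}\in K$ has the same mean as $\delta$, and satisfies
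\[
F_t(\delta^{(p)})=\theta\sum_{k\geq0}F_{t+kp}(\delta)\quad(t<p),\qquad
F_{t+p}(\delta^{(p)})=(1-\theta)F_t(\delta^{(p)})\quad(t\geq0).
\]
For $p=1$ and $\delta\neq\gamma_1$, this is a geometric distribution $\gamma_q$ with $q<1$.

Mixing with $\gamma_q$ shows that the distributions with full support are dense in $K$. For such a $\delta$, the hazards of $\delta^{(p)}$ are periodic and lie in $(0,1)$, so $\delta^{(p)}$ belongs to some $K_\alpha$. As $p\to\infty$ we have $\theta\to1$ and $F_t(\delta^{(p)})\to F_t(\delta)$ for each $t$. The means agree, so $\delta^{(p)}\to\delta$.
\end{proof}

\begin{lemma}\label{lem:splice-stationary}
If $K$ is closed under splicing, then $K$ and all nonempty sets $K_\alpha$ are stationary.
\end{lemma}

\begin{proof}
Fix a graph and an initial vertex, and let $\Psi=\val_{K_\alpha}$. By continuity there is an optimal plan. Write it as $acb$, where $c$ is the first cycle that it closes. Then $ac^\omega$ is a stationary plan, and $ab$ is a plan. Take $\delta^1,\delta^2\in K_\alpha$ attaining their values. The $(|a|,|c|)$-splice of $\delta^1$ and $\delta^2$ is in $K_\alpha$, so by~\eqref{eq:splice} and optimality,
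\[
\Psi(acb)\leq\theta\Psi(ac^\omega)+(1-\theta)\Psi(ab)\leq\theta\Psi(ac^\omega)+(1-\theta)\Psi(acb).
\]
Since $\theta>0$, the plan $ac^\omega$ is optimal.

By Lemma~\ref{lem:density}, $\val_{K_\alpha}$ decreases pointwise to $\val_K$ as $\alpha\to0$. One of the finitely many stationary plans is optimal for arbitrarily small $\alpha$, and this plan is optimal for $K$.
\end{proof}

\subsubsection{Constructing the entropy constraints}

\begin{lemma}\label{lem:splice-entropic}
Let $K$ be closed under splicing and let $\delta^*\in\Delta\setminus K$. There is a piecewise linear concave function $g$ with $H_g\geq0$ on $K$ and $H_g(\delta^*)<0$.
\end{lemma}

\begin{proof}
Take $r$ from Lemma~\ref{lem:separation} and add a constant to it, so that $\E_{\delta^*}(r)<0=\val_K(r)$. There are $N$ and $M$ such that the utilities of $r$ satisfy $u_{t+1}=u_t+M$ for all $t\geq N$. Take $q$ from Lemma~\ref{lem:density}.

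\para{A constraint for $K_\alpha$}
Let $\alpha\leq\min(q,1-q)$. By Lemma~\ref{lem:splice-stationary}, $\val_{K_\alpha}$ is a stationary regular criterion over all letters. Lemmas~\ref{lem:exchange} and~\ref{lem:fixed} give a fixed point $\Phi\in\X_r$ with
\[
\Phi\leq\val_{K_\alpha}-\val_{K_\alpha}(r)\leq\val_{K_\alpha}.
\]
A regular criterion depends only on the utilities of a word. Let $\pi_t$ be the value of $\Phi$ on a word with utilities $u_t,u_{t+1},\dots$. Then $\pi_0=0$, and $\pi_{t+1}=\pi_t+M$ for $t\geq N$. Define the letters
\[
\ell_t=(u_t-\pi_t,\ \pi_{t+1}-\pi_t).
\]
They all belong to the finite set $L=\{\ell_0,\dots,\ell_N\}$.

The word $\ell_t\ell_{t+1}\dots$ has utilities $u_t-\pi_t,u_{t+1}-\pi_t,\dots$, so $\Phi$ vanishes on it, for every $t$. Hence both $\Phi^{\ell_t}$ and $\Phi$ vanish on $\ell_{t+1}\ell_{t+2}\dots$. By Lemma~\ref{lem:rigid}, $\Phi^{\ell_t}=\Phi$. It follows that $\Phi(ar)=0$ for every finite word $a$ over $L$. By continuity, $\Phi$ vanishes on all words over $L$. Therefore
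\begin{equation}\label{eq:free}
\val_{K_\alpha}(b)\geq0\qquad\text{for every word $b$ over $L$.}
\end{equation}

Let $g_\alpha(h)=\min_{\ell\in L}\,(h,1-h)\cdot\ell$. Choosing a minimizing letter separately at each time in~\eqref{eq:expected}, we get
\[
H_{g_\alpha}(\delta)=\min_{b\in L^\omega}\E_\delta(b)\qquad\text{for all }\delta\in\Delta .
\]
By~\eqref{eq:free}, $H_{g_\alpha}\geq0$ on $K_\alpha$. Since $\ell_0\ell_1\dots$ has the utilities of $r$, we also have $H_{g_\alpha}(\delta^*)\leq\E_{\delta^*}(r)$.

\para{Passing to the limit}
Since $\gamma_q\in K_\alpha$ and $H_{g_\alpha}(\gamma_q)=g_\alpha(q)/q$, we have $g_\alpha(q)\geq0$. This means that
\[
\pi_t\leq q\,u_t+(1-q)\,\pi_{t+1}\qquad(0\leq t\leq N).
\]
Starting from $\pi_0=0$, these inequalities bound $\pi_1,\dots,\pi_N$ from below. With $\pi_{N+1}=\pi_N+M$, the last one gives $\pi_N\leq u_N+(1-q)M/q$. The others then bound $\pi_{N-1},\dots,\pi_1$ from above. None of these bounds depends on $\alpha$.

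Along some sequence $\alpha\to0$ the letters $\ell_0,\dots,\ell_N$ therefore converge. So $g_\alpha$ converges uniformly to a minimum $g$ of $N+1$ affine functions, and $H_{g_\alpha}\to H_g$ pointwise. Thus $H_g(\delta^*)\leq\E_{\delta^*}(r)<0$. The sets $K_\alpha$ grow as $\alpha$ decreases, so $H_g\geq0$ on each of them. By Lemma~\ref{lem:density} and continuity, $H_g\geq0$ on $K$.
\end{proof}

By Lemmas~\ref{lem:entropic-splice} and~\ref{lem:splice-stationary}, entropic sets are stationary. By Lemmas~\ref{lem:stationary-splice} and~\ref{lem:splice-entropic}, stationary sets are entropic, with piecewise linear functions. This proves Theorem~\ref{thm:entropy}.

\subsection{Plain Graphs}

Every entropic ambiguity set is stationary on plain graphs. We show that a bound on a higher moment requires memory even there. We then show that plain graphs admit some stationary sets that are not entropic.

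\begin{proposition}\label{prop:moments}
Let $T>0$, let $k\geq2$ be an integer, and let $C\in\real$. If the set $K$ of distributions with mean $T$ and $k$-th moment at most $C$ is nonempty, then it is not stationary on plain graphs.
\end{proposition}

\begin{proof}
The set $K$ is convex, and it is closed by Fatou's lemma. Among distributions with mean $T$, the $k$-th moment is least for the one supported on $\{\lfloor T\rfloor,\lceil T\rceil\}$. It is unbounded over those supported on $\{0,n\}$. A suitable mixture $\delta\in K$ has finite support and $k$-th moment exactly $C$.

Let $p\geq1$ be the last point of this support. The $(0,p)$-splice of $\delta$ with itself has $\theta=1/(1+\delta(p))$, and its $k$-th moment is
\[
\theta\big(C-\delta(p)p^k\big)+\theta\delta(p)\sum_t\delta(t)(t+p)^k
\ >\ \theta\big(C-\delta(p)p^k\big)+\theta\delta(p)\big(C+p^k\big)=C .
\]
So the splice is not in $K$, and Lemma~\ref{lem:stationary-splice} applies.
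\end{proof}

\begin{proposition}\label{prop:plain}
Let $K$ consist of the distributions with mean $\frac14$ such that
\begin{equation}\label{eq:decay}
s_{t+k}\leq2^{1-k}s_t\qquad\text{for all }t,k\geq1 .
\end{equation}
Then $K$ is stationary on plain graphs, but it is not entropic.
\end{proposition}

\begin{proof}
The survival probabilities $(1,\frac18,\frac18,0,\dots)$ define some $\delta\in K$, and $(1,\frac18,\frac1{24},\frac1{24},\frac1{24},0,\dots)$ define some $\delta'\notin K$. For every concave $g$,
\[
H_g(\delta')-H_g(\delta)=\tfrac18\Big(g(\tfrac23)-\tfrac13g(0)-\tfrac23g(1)\Big)\geq0 .
\]
So $K$ is not entropic.

Next, $K$ is closed under splices with $i=0$. Such a splice has mean $\frac14$. It satisfies $s_t=\theta\sum_js^1_{t+jp}$ for $t\leq p$, and $s_{p+t}=s_ps^2_t$ for $t\geq0$. Since $s^2_1\leq\frac14$, condition~\eqref{eq:decay} gives $s^2_t\leq2^{-t}$ for all $t$. Hence the splice satisfies~\eqref{eq:decay} when $t+k\leq p$ or $t\geq p$. When $t<p<t+k$, we get $s_{t+k}\leq2^{1-(p-t)}s_t\cdot2^{-(t+k-p)}=2^{1-k}s_t$.

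Now consider a plan $y_0y_1\dots$ in a plain graph, and a number $M$. The value of the plan is at least $y_0+M/4$ if and only if $\sum_{t\geq1}s_t(y_t-M)\geq0$ for all nonnegative sequences satisfying~\eqref{eq:decay}. A nonnegative sequence satisfies~\eqref{eq:decay} if and only if there are numbers $m_t$ with
\[
m_t\geq s_t\geq m_{t+1}\qquad\text{and}\qquad m_{t+1}\leq m_t/2\qquad(t\geq1);
\]
for the forward direction, take $m_t=\sup_{k\geq0}2^ks_{t+k}$. Let $B(y_1y_2\dots)$ be the minimum of the above sum over such pairs $(s,m)$ with $m_1=1$. The condition on the value then reads $B(y_1y_2\dots)\geq0$. The criterion $B$ is continuous, and
\[
B(yb)=\min\{\lambda(y-M)+\mu B(b)\mid0\leq\mu\leq\lambda\leq1,\ \mu\leq\tfrac12\}.
\]
So $B$ is a Bellman criterion.

Hence any plan can be replaced, without loss, by its first edge followed by a stationary plan. If the result never returns to the initial vertex, it is stationary. Otherwise it has the form $cb$, where $c^\omega$ and $b$ are stationary plans. By~\eqref{eq:splice} with $i=0$, one of these two is at least as good.
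\end{proof}

\section{Uncertain Horizon: Games and Markov Decision Processes}

A \emph{game} is a graph whose vertices are divided between the planner and an opponent. A strategy of the planner chooses an edge at each of her vertices, depending on the history. Its value is the infimum of $\val_K$ over the paths from the initial vertex that are consistent with it.

An \emph{MDP} has finitely many states and actions, and an initial distribution. Each action carries a letter and a distribution over successor states. The stopping time is independent of the run, as in~\cite{CD21}. The value of a possibly randomized strategy is the infimum over $\delta\in K$ of its expected utility. In both models, a strategy is stationary if its choice depends only on the current position.

\begin{theorem}\label{thm:games}
Let $K$ be an ambiguity set, and allow arbitrary stop and go weights.
\begin{enumerate}
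\item The planner has an optimal stationary strategy in every game, from every initial vertex, if and only if $K=\Delta_J$ for a closed interval $J$.
\item Every MDP has an optimal stationary strategy if and only if $K=\{\gamma_q\}$ for some $q\in(0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of item 1]
{\bf (Sufficiency)} Let $J=[h_-,h_+]$. If $h_->0$, Shapley's argument~\cite{Sha53} applies. For a letter $\ell=(x,y)$ we have $\val_K(\ell b)=f_\ell(\val_K(b))$, where
\[
f_\ell(v)=\min_{h\in J}\big(hx+(1-h)(y+v)\big)
\]
is nondecreasing and $(1-h_-)$-Lipschitz. The equations that maximize this expression at the planner's vertices and minimize it at the opponent's have a unique solution. Each player guarantees that solution by always taking a fixed edge that attains the optimum.

If $h_-=0$, then by Lemma~\ref{lem:density} the value of a strategy is the decreasing limit of its values for $\Delta_{[\alpha,h_+]}$ as $\alpha\to0$. One stationary strategy is optimal for arbitrarily small $\alpha$, and it is optimal for $K$.

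{\bf (Necessity)} We may assume $K\neq\{\gamma_1\}$. Graphs are games, so by Theorem~\ref{thm:entropy} the set $K$ is entropic, for some family $\mathcal C$. Let
\[
J=\{h\in[0,1]\mid g(h)\geq0\text{ for all }g\in\mathcal C\}.
\]
This is a closed interval with $\Delta_J\subseteq K$. By Lemma~\ref{lem:density} it contains some $q\in(0,1)$. Write $(h,\delta')$ for the distribution that has first hazard $h$ and then behaves as $\delta'$. Then
\begin{equation}\label{eq:prepend}
H_g\big((h,\delta')\big)=g(h)+(1-h)H_g(\delta').
\end{equation}
We prove $K\subseteq\Delta_J$ in three steps.

First, let $b$ be an eventually constant word with $\val_K(b)<0$. We claim that $\val_K(\ell b)\leq\val_K(\ell0^\omega)$ for every letter $\ell$. Otherwise, after adding a constant to both weights of $\ell$, we have $\val_K(\ell b)=0>\val_K(\ell0^\omega)$. We also have $\val_K(0b)<0$, because $(q,\delta')\in K$ for all $\delta'\in K$. Consider the game where the opponent chooses between parallel edges $\ell$ and $0$, and the planner then chooses between $b$ and $0^\omega$. She obtains $0$ by answering $\ell$ with $b$ and $0$ with $0^\omega$. Both stationary strategies have negative value, a contradiction.

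Second, let $h$ be the first hazard of a member of $K$; we show $h\in J$. Take $\delta'\in K$, a letter $\ell=(x,y)$, an eventually constant word $b$, and $v>\E_{\delta'}(b)$. The word $\ell b$ has the same utilities as $(x,y+v)(b-v)$. By the first step,
\[
\val_K(\ell b)\leq\val_K\big((x,y+v)0^\omega\big)\leq hx+(1-h)(y+v).
\]
So $\val_K(\ell b)\leq\E_{(h,\delta')}(\ell b)$, and Lemma~\ref{lem:separation} gives $(h,\delta')\in K$. Iterating and using~\eqref{eq:prepend}, we get $g(h)\sum_{k<n}(1-h)^k+(1-h)^nH_g(\delta')\geq0$ for all $n$ and all $g\in\mathcal C$. Hence $g(h)\geq0$.

Third, suppose that some $\delta\in K$ has $s_t>0$ and $h_t\notin J$. Let $e$ be the endpoint of $J$ nearest to $h_t$. Then $0<e<1$, as $q\in J$. With $\varepsilon=1-e$, put
\[
P=\varepsilon F_t(\delta)+(1-\varepsilon s_t)\,(e,1-e),\qquad
Q=\varepsilon\sum_{k\neq t}F_k(\delta)+\varepsilon s_t\,(e,1-e).
\]
Then $P=(h,1-h)$, where $h$ lies strictly between $e$ and $h_t$, so $h\notin J$. The first coordinates of $P$ and $Q$ add up to $\varepsilon+e=1$. Let $\gamma$ be the geometric distribution whose flows are proportional to $Q$. The distribution $(h,\gamma)$ has first flow $P$, and its other flows are proportional to $Q$ with sum $Q$. For $g\in\mathcal C$, superadditivity gives
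\[
H_g\big((h,\gamma)\big)=\hat g(P)+\hat g(Q)\geq\varepsilon H_g(\delta)+g(e)\geq0 .
\]
So $(h,\gamma)\in K$, contradicting the second step.
\end{proof}

\begin{proof}[Proof of item 2]
For $K=\{\gamma_q\}$ we have a discounted MDP, with rewards $qx+(1-q)y$ and discount factor $1-q$. Such an MDP has an optimal stationary strategy~\cite{Put94}.

Every other ambiguity set contains a distribution $\delta$ that is not geometric, because the average of two different geometric distributions has $s_2>s_1^2$. There are then times $i,j$ with $s_i,s_j>0$, and a number $\eta$ with $h_i>\eta>h_j$. Let $\ell=(1-\eta,-\eta)$, so that $F_t(\delta)\cdot\ell=s_t(h_t-\eta)$.

Our MDP has a single state with a choice. It offers the letters $\ell$ and $0$, each followed by $0^\omega$. There are three equally likely initial states. The first two lead to the choice after $i$ and $j$ letters $0$, respectively. The third produces the word $0^i(-\ell)0^\omega$.

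Choosing $\ell$ at time $i$ and $0$ at time $j$ has expected utility $0$ under every stopping-time distribution. A stationary strategy chooses $\ell$ with some fixed probability $\lambda$. Under $\delta$ it obtains
\[
\tfrac13\big(-(1-\lambda)\,s_i(h_i-\eta)+\lambda\,s_j(h_j-\eta)\big)<0 .\qedhere
\]
\end{proof}

\section{Conclusion}

In graphs with stopping rewards, memory is useless exactly when the knowledge about the horizon can be expressed by generalized entropy constraints. The expected horizon is the affine member of this class. Two questions remain open. For plain graphs, Theorem~\ref{thm:envelope} characterizes the regular stationary criteria, but we have no explicit description of all stationary ambiguity sets. Our results are also purely structural: it remains to determine for which entropic sets an optimal plan can be computed in polynomial time, as it can for the expected horizon~\cite{CD19}.

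\end{document}
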